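# Exponential Lower Bounds for Pivoting in Controlled Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zadorojniy, Even and Shwartz solve a controlled $M/M/1$ queue in linearly many pivots by following a path defined by an artificial constraint. We ask whether the artificial constraint is needed, and whether a suitable one always exists. We first prove that the simplex method with Dantzig's rule can take $\Omega(2^{n/3})$ pivots on a controlled $M/M/1$ queue with $n$ states and two actions. It can take $2^{\Omega(\sqrt n)}$ pivots even if the arrival rate is 2, the service rate is 1 or 4, and the cost depends only on the queue length. We then prove that, for queues with bounded batches, every artificial constraint can fail. We construct one such queue and six cost vectors so that every nontrivial artificial constraint yields an exponentially long path for at least one of the six.

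**Keywords:** Markov Decision Process (MDP), Controlled Queues, $M/M/1$ Queue, Simplex Method, Dantzig's Rule, Shadow-Vertex Rule.

## 1 Introduction

Controlled queues are among the few Markov Decision Processes (MDPs) with random transitions for which a pivoting algorithm is known to be strongly polynomial in the expected average cost model. The algorithm of Zadorojniy, Even and Shwartz [15] adds an artificial constraint that depends only on the transition probabilities. It then follows the path of constrained optimal policies. For an $M/M/1$ queue with $n$ states and $k$ actions, a coupling property bounds the length of this path by $nk$. Even and Zadorojniy [4] obtained a faster version based on the Gass–Saaty shadow-vertex rule.

This leaves the role of the artificial constraint unclear. An $M/M/1$ queue is so simple that ordinary pivoting might already be fast. Conversely, every MDP might have a good artificial constraint, with the coupling property serving only to find it.

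Earlier work does not decide either possibility. Dantzig's rule is strongly polynomial for a fixed discount factor [14] and for deterministic MDPs [11, 16]. On general MDPs it is exponential, as are other single-switch rules [3, 5, 9], and superpolynomial bounds survive perturbation [2]. These lower bounds use specially designed transition graphs. The transition graph of an $M/M/1$ queue is a path, and it is the same for all policies.

The classical lower bounds for the shadow-vertex rule [7, 10] fix the auxiliary objective. Black [1] constructed linear programs with a prescribed initial vertex from which every auxiliary objective is slow. That result concerns general polytopes. In [15] the polytope comes from an MDP, and the algorithm chooses its own initial vertex. A recent exponential bound for MDPs [17] concerns the central path rather than pivoting.

**Contribution.** We rule out both possibilities.

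Theorem 2 shows that Dantzig's rule can take $\Omega(2^{n/3})$ pivots on a controlled $M/M/1$ queue with two actions. The path of [15] has at most $2n$ vertices on such a queue, so the artificial constraint gives an exponential speedup. To our knowledge, this is the first exponential lower bound for a pivoting rule on birth-death MDPs. With fixed rates we obtain $2^{\Omega(\sqrt n)}$ pivots. In particular, the polytope
$$\Big\{\rho\in\mathbb R^n:\ \sum_x\rho(x)=1,\quad \tfrac12\rho(x-1)\le\rho(x)\le 2\rho(x-1)\ \text{ for } 1\le x<n\Big\}$$
has monotone paths of that length.

Theorem 7 gives a queue with batches of size at most 6 for which no artificial constraint works for all costs. The constraint may be chosen with unlimited computation and with randomness, and it may select any initial policy. The only restriction is that, as in [15], it is chosen without looking at the cost.

**Organization.** Sec. 2 contains definitions. In Sec. 3 we represent an $M/M/1$ queue as a sequence of affine maps. In Sec. 4 we prove the lower bound for Dantzig's rule. In Sec. 5 we prove the lower bound for artificial constraints. We conclude with the limitations of the two results.

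## 2 Background

### 2.1 MDPs and Controlled Queues

An MDP has states $\{0,\dots,n-1\}$, transition probabilities $P(y|x,u)$, and costs $c(x,u)$. In this paper every state has one or two actions, and policies are stationary and deterministic. Every policy $\pi$ induces an irreducible Markov chain, whose stationary distribution we denote by $\rho_\pi$. The expected average cost of $\pi$ is denoted by $C(\pi)$.

The equations
$$g+h(x)=c(x,\pi(x))+\sum_y P(y|x,\pi(x))\,h(y)$$
determine $g=C(\pi)$, and they determine $h$ up to an additive constant [12]. The *reduced cost* of action $u$ in state $x$ is
$$R_\pi(x,u)\triangleq c(x,u)+\sum_yP(y|x,u)\,h(y)-h(x)-g. \tag{1}$$
Averaging Eq. 1 with respect to $\rho_\tau$ gives, for every policy $\tau$,
$$C(\tau)-C(\pi)=\sum_x\rho_\tau(x)\,R_\pi(x,\tau(x)). \tag{2}$$
Since $\rho_\tau>0$, a policy is optimal if and only if all its reduced costs are nonnegative.

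**Definition 1** *An MDP is a* controlled queue with batch size $b$ *if $P(y|x,u)=0$ whenever $|x-y|>b$. It is a* controlled $M/M/1$ queue *if $b=1$ and the arrival probability $P(x+1|x,u)$ equals a constant $q$ for all $x<n-1$ and all $u$.*

As in [15], the service probabilities $P(x-1|x,u)$ may depend on both the state and the action.

### 2.2 Pivoting Rules

A *pivot* of the simplex method switches one state to an action with negative reduced cost. By Eq. 2, it strictly decreases $C$, so every sequence of pivots is finite. *Dantzig's rule* chooses an action whose reduced cost is smallest. *Bland's rule* chooses the first action with negative reduced cost in a fixed order.

An *artificial constraint* is given by a second cost vector $d$, with average cost $D(\pi)$. We call it *nontrivial* if $D$ is not constant. Under a uniqueness assumption, the policies that minimize $C$ subject to $D=\alpha$, for varying $\alpha$, form a path $\Gamma^*$ [15]. (Its edges correspond to randomized policies.) The algorithm of [15] traverses $\Gamma^*$ in order of increasing $D$.

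**Definition 2** *Let $N(c,d)$ denote the smallest size of a set of policies that contains a minimizer of $C+\lambda D$ for every $\lambda>0$.*

A minimizer of $C+\lambda D$ with $\lambda>0$ lies on $\Gamma^*$, and its $D$-cost is at most that of any minimizer of $C$. Hence the algorithm of [15] visits at least $N(c,d)$ policies, even if it stops at the first optimal one. The same holds for the shadow-vertex rule, which maintains a minimizer of $C+\lambda D$ as $\lambda$ decreases from $\infty$ to $0$.

## 3 Queues as Cascades

The differences $h(x+1)-h(x)$ in a queue satisfy a well-known first-order recursion (see, e.g., [6]). We use a rescaled form of it.

**Definition 3** *A* cascade *consists of weights $\omega_x\ge0$, not all zero, together with a slope $r(x,u)>0$ and an offset $a(x,u)$ for each state-action pair. Given a policy $\pi$ and a number $g$, define the* signals
$$z_{-1}=0,\qquad z_x=r(x,\pi(x))\,z_{x-1}-a(x,\pi(x))+\omega_x g .$$

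The last signal $z_{n-1}$ is a strictly increasing affine function of $g$. Let $g_\pi$ denote its root. Unless stated otherwise, signals are evaluated at $g=g_\pi$. We call $z_{x-1}$ the *input* of state $x$, and $z_x$ its *output*. The *gain* of action $u$ in state $x$ is
$$G_\pi(x,u)\triangleq r(x,u)\,z_{x-1}-a(x,u)+\omega_xg_\pi-z_x .$$

**Lemma 1** *Consider a cascade with positive weights. Define a controlled $M/M/1$ queue by*
$$P(x-1|x,u)=q\cdot r(x,u)\,\frac{\omega_{x-1}}{\omega_x}\quad(x\ge1),\qquad c(x,u)=\frac{a(x,u)}{\omega_x},$$
*where the arrival probability $q$ is small enough that the self-loop probabilities are nonnegative. Then $C(\pi)=g_\pi$ and $R_\pi(x,u)=-G_\pi(x,u)/\omega_x$.*

**Proof:** Let $g=g_\pi$ and $h(x+1)-h(x)=z_x/(q\omega_x)$. The right hand side of Eq. 1 equals
$$\frac{a(x,u)+z_x-r(x,u)z_{x-1}}{\omega_x}-g=-\frac{G_\pi(x,u)}{\omega_x}.$$
This includes the boundary states, because $z_{-1}=z_{n-1}=0$. The expression vanishes for $u=\pi(x)$, so $(g,h)$ solves the equations of $\pi$. ■

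We shall place almost all the weight at the two ends. The small weights in between then hardly affect the gains, but they determine which gain Dantzig's rule prefers.

## 4 A Lower Bound for Dantzig's Rule

**Theorem 2** *For every $m\ge1$, Dantzig's rule performs at least $2^{m+2}-4$ pivots on a controlled $M/M/1$ queue of each of the following kinds.*

*(i) There are $3m+2$ states, all data have $O(m^2)$ bits, and the initial policy chooses the slowest service in every state.*

*(ii) There are $O(m^2)$ states, the arrival probability is $2/7$, every nonempty state offers the service probabilities $1/7$ and $4/7$, and the cost depends only on the state. The initial policy is suitably chosen.*

*The same holds for Bland's rule with a suitable order, and in the discounted cost model for every discount factor sufficiently close to 1.*

As in the construction of Klee and Minty [8], each level makes the algorithm solve a smaller instance twice. Scaling the reduced costs to impose priorities on Dantzig's rule is also a known idea [3, 5, 8]. The new ingredient is a level of three states, placed on both sides of the smaller instance. Two different settings of these states impose exactly the same boundary condition on that instance, and an intermediate setting resets it.

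### 4.1 The Ideal Cascade

A *gate* with threshold $\theta$ is a state with two actions. The action *off* has slope 1 and offset 0. The action *on* has slope 4 and offset $3\theta$. The gain of a gate is the gain of its unused action.

If the input is $z$, the gain is $3(z-\theta)$ for a gate that is off, and $3(\theta-z)$ for a gate that is on. For a gate of weight zero that is on and has output $z'$, the gain also equals $\frac34(\theta-z')$.

A *plain* state has a single action, with slope 1 and offset 0. The *ideal cascade* has a plain state of weight 1 at each end. Between them are $3m$ gates of weight zero, in the order
$$B_1,C_1,\ B_2,C_2,\ \dots,\ B_m,C_m,\ A_m,\ \dots,\ A_2,\ A_1 .$$
*Level* $i$ consists of $B_i,C_i,A_i$. *Block* $i$ consists of the levels $i,\dots,m$, and is an interval of states. Block $m+1$ is empty. The *ranks* of $C_i,B_i,A_i$ are $3i-2,\ 3i-1,\ 3i$, respectively.

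Let
$$\kappa_i=16^{i-1},\qquad o_1=0,\quad s_1=1,\qquad o_{i+1}=o_i+3s_i,\quad s_{i+1}=s_i/16^{i+1}.$$
In the *units of level* $i$, a signal or threshold $z$ is written as $(z-o_i)/s_i$, and gains are divided by $s_i$. The gate formulas are unchanged by this change of units. In the units of level $i$, the thresholds are
$$\theta(B_i)=-\kappa_i,\qquad \theta(C_i)=-(12\kappa_i+1),\qquad \theta(A_i)=1 .$$

In the original units, the thresholds of a level $\ell\ge2$ lie in $[o_\ell-s_{\ell-1},\,o_\ell+s_\ell]$. Moreover, $o_\ell$ increases with $\ell$, and $o_\ell+4s_\ell$ decreases. Therefore,
$$\text{in the units of level } i, \text{ all thresholds of block } i+1 \text{ lie in } [2,4]. \tag{3}$$

**Notation.** The *setting* of level $i$ lists the actions of $B_i,C_i,A_i$ in this order, with 1 for on. A policy is *$i$-ready* if every level $\ell<i$ has setting $110$ or $011$. A block is *off* if all its gates are off.

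**Lemma 3** *Consider an $i$-ready policy, and let $\kappa=\kappa_i$. In the units of level $i$, let $y,y'$ be the input and output of block $i$, and let $v,v'$ be those of block $i+1$. Then $y+\kappa y'=0$, and the following relations hold.*

| Setting of level $i$ | $v$ | $y'$ | Resulting relation |
|---|---|---|---|
| $000$ | $y$ | $v'$ | $v+\kappa v'=0$ |
| $100$ | $4y+3\kappa$ | $v'$ | $v+4\kappa v'=3\kappa$ |
| $110$ | $16y+48\kappa+3$ | $v'$ | $v+16\kappa v'=48\kappa+3$ |
| $111$ | $16y+48\kappa+3$ | $4v'-3$ | $v+64\kappa v'=96\kappa+3$ |
| $011$ | $4y+36\kappa+3$ | $4v'-3$ | $v+16\kappa v'=48\kappa+3$ |

**Proof:** The two middle columns follow from the definition of a gate. The last column follows from them and from $y=-\kappa y'$.

We prove $y+\kappa y'=0$ by induction on $i$. For $i=1$ we have $y=g_\pi$ and $y'+g_\pi=0$. Both settings $110$ and $011$ give $(v-3)+16\kappa(v'-3)=0$. Since $o_{i+1}=o_i+3s_i$ and $\kappa_{i+1}=16\kappa$, this is the claim for $i+1$. ■

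### 4.2 Gains in the Ideal Cascade

Fix $i$. A gate is *eager* if its gain in the ideal cascade is at least $s_i/8$. It is *reluctant* if this gain is at most $-s_i/8$.

**Lemma 4** *The following hold for every $i$-ready policy.*

*(a) If level $i$ has setting $000$ and block $i+1$ is off, then $B_i$ is eager and all gates of higher rank are reluctant.*

*(b) If the setting is $100$ and block $i+1$ is off, then $C_i$ is eager and all gates of higher rank are reluctant.*

*(c) If the setting is $110$, then $A_i$ or some gate of block $i+1$ is eager.*

*(d) If the setting is $111$ and block $i+1$ is not off, then some gate of block $i+1$ is eager.*

*(e) If the setting is $111$ and block $i+1$ is off, then $B_i$ is eager and all gates of higher rank are reluctant.*

*(f) Every gain in block $i$ is at most $2^{10m+3}s_i$.*

**Proof:** We use the units of level $i$. If block $i+1$ is off, then $v=v'$. By Lemma 3, their common value $w$ in the settings $000$, $100$, $110$, $111$ is, respectively,
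$$0,\qquad \frac{3\kappa}{4\kappa+1}\in(0,\tfrac34),\qquad 3,\qquad \frac{96\kappa+3}{64\kappa+1}\in(\tfrac32,\tfrac74).$$
In cases (a), (b) and (e), Eq. 3 shows that each gate of block $i+1$ has gain at most $3(w-2)<-3/4$. The other relevant gains are as follows.

- In (a), $A_i$ has gain $-3$ and $B_i$ has gain $3\kappa$.
- In (b), $A_i$ has gain $3(w-1)<-\frac34$, $B_i$ has gain $-\frac34(\kappa+w)$, and $C_i$ has gain $3(w+12\kappa+1)$.
- In (e), $A_i$ has gain $3(1-w)<-\frac32$. The input of $B_i$ is $-\kappa(4w-3)$, so its gain is $12\kappa(w-1)>6$.

For (c) and (d), suppose that block $i+1$ is not off. The first of its gates that is on has input $v$, and the last such gate has output $v'$. If $\min\{v,v'\}\le7/4$, then by Eq. 3 one of these gates has gain at least $3/16$, and is eager.

In setting $111$, a weighted average of $v$ and $v'$ equals $w<7/4$. This proves (d). In setting $110$, if $v'>7/4$, then $A_i$ has gain greater than $9/4$. Otherwise $v'\le 7/4$, so $v'\ne3$ and block $i+1$ is not off. The preceding observation then proves (c).

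For (f), let $\Lambda=16^m$. All thresholds of block $i$ lie in $[-\Lambda,\Lambda]$. By induction along the block, each signal has the form $\sigma y+\tau$, where $1\le\sigma\le4^{3m}$ and $|\tau|\le(\sigma-1)\Lambda$. Substituting this form of $y'$ in $y+\kappa y'=0$ gives $|y|\le\Lambda$. Hence each input is within $2\cdot4^{3m}\Lambda$ of its threshold, and (f) follows. ■

### 4.3 Choosing the Weights

Let $\eta=2^{-Lm}$, where $L$ is a sufficiently large integer that does not depend on $m$.

**Definition 4** *A* realization *is a cascade with positive weights that consists of the above gates, in the same order, and of plain states, such that:*

1. *The gate of rank $j$ has weight $\eta^{m+j}$.*
2. *The total weight before the first gate and the total weight after the last gate are each within $\eta^m$ of 1.*
3. *The weights from the first gate to the last gate sum to at most $\eta^m$.*

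We identify the policies of a realization with those of the ideal cascade. The terms eager and reluctant still refer to the ideal cascade.

**Lemma 5** *Consider the queue obtained from a realization by Lemma 1, and an $i$-ready policy. Every reluctant gate has positive reduced cost. Every eager gate $x$ of block $i$ has negative reduced cost, strictly smaller than that of every gate that has lower rank than $x$ and level at most $i$.*

**Proof:** We first compare the gains in the two cascades. Regard the gate inputs and the last signal as functions of $g$. For $|g|\le\Lambda+1$, they differ from their ideal counterparts by at most
$$\xi\triangleq3\eta^m\,4^{3m}(\Lambda+1)<1 .$$
The ideal last signal has slope at least 2. Its root lies in $[-\Lambda,\Lambda]$, by the proof of Lemma 4(f) with $i=1$. Thus the two roots differ by at most $\xi$. The ideal gate inputs have slope at most $4^{3m}$, so corresponding gains differ by at most $3(1+4^{3m})\xi=2^{O(m)}\eta^m$. Since $s_m\ge16^{-m^2}$, this is at most $s_m/16$ for large $L$. The claims about signs now follow from Lemma 1.

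In the realization, the gain of $x$ is at least $s_i/16$. Let $x'$ be a gate of level $\ell\le i$ whose rank is lower by $t\ge1$. Then $t\ge i-\ell$, and hence $s_\ell\le16^{mt}s_i$. The policy is also $\ell$-ready, so by Lemma 4(f) the gain of $x'$ is at most $2^{10m+4}16^{mt}s_i$. On the other hand, $\omega_{x'}=\eta^{-t}\omega_x$. For large $L$ we have $2^{10m+8}(16^m\eta)^t<1$. Thus $x$ has the strictly larger ratio of gain to weight, as required. ■

### 4.4 Number of Pivots

Let $T_{m+1}=0$ and $T_i=2T_{i+1}+4$. Then $T_1=2^{m+2}-4$.

**Lemma 6** *Suppose that, in the queue of a realization, Dantzig's rule reaches an $i$-ready policy in which block $i$ is off. Then it performs at least $T_i$ further pivots, and the first $T_i$ of them are in block $i$.*

**Proof:** The proof is by downward induction on $i$. The case $i=m+1$ is trivial. For $i\le m$ we follow the run, applying Lemma 5 at each step.

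1. By Lemma 4(a,b), the rule switches $B_i$ and then $C_i$. The setting is now $110$.
2. The policy is $(i+1)$-ready and block $i+1$ is off. By induction, $T_{i+1}$ pivots in block $i+1$ follow.
3. By Lemma 4(c), as long as the setting is $110$, there is a next pivot, and it is at $A_i$ or in block $i+1$. The run is finite, so $A_i$ is eventually switched. The setting is now $111$.
4. By Lemma 4(d), as long as block $i+1$ is not off, there is a next pivot, and it is in block $i+1$. Hence this block is eventually off.
5. By Lemma 4(e), the rule switches $B_i$. The setting is now $011$.
6. The policy is again $(i+1)$-ready with block $i+1$ off, and $T_{i+1}$ more pivots in that block follow.

These are at least $2T_{i+1}+4$ consecutive pivots in block $i$. ■

**Proof of Theorem 2:** We start with all gates off and apply Lemma 6 with $i=1$. It remains to choose the realizations.

For (i), use one plain state of weight 1 at each end, and no other plain states. Take $q=2^{-O(m^2)}$ sufficiently small. In every gate, off is the slower action.

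For (ii), insert plain states so that consecutive weights have ratio $2$ or $1/2$, and every gate has twice the weight of its predecessor. Specifically, start with weight $1/2$, and halve until reaching half the weight of the first gate. From each gate, move monotonically by factors of 2 to half the weight of the next gate. From the last gate, double until reaching $1/2$.

The total weights at the two ends are within $2\eta^{m+1}$ of 1. The remaining weights sum to $O(m\eta^{m+1})\le\eta^m$. Hence this is a realization. The ranks of consecutive gates differ by at most 4, so there are $O(m^2)$ states.

Take $q=2/7$. By Lemma 1, each gate offers the service probabilities $1/7$ and $4/7$, and each plain state $x\ge1$ offers one of them. Give each such plain state the other probability as a second action. Make its cost so large that its reduced cost is positive under every policy that uses only the original actions. These new actions are never chosen.

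Finally, adding $\sum_yP(y|x,u)\phi(y)-\phi(x)$ to $c(x,u)$ changes no reduced cost, for any function $\phi$. The two actions of a state $x\ge1$ have different service probabilities. We can therefore choose $\phi(x)-\phi(x-1)$ to make their costs equal. This proves (ii).

The proof of Lemma 6 also applies to Bland's rule with the gates ordered by decreasing rank. For a discount factor $\beta\to1$, the total discounted cost of a policy from state $x$ is $g/(1-\beta)+h(x)+o(1)$, for a suitable normalization of $h$ [12, Sec. 8.2]. Hence the discounted reduced costs converge to those of Eq. 1. We used only finitely many strict inequalities on reduced costs, and they persist for $\beta$ close to 1. ■

## 5 A Lower Bound for Every Artificial Constraint

**Theorem 7** *For every $m\ge1$ there are an irreducible controlled queue with $4m+4$ states and batch size 6, six cost vectors $c_t$, and a number $\varepsilon>0$, all with $O(m)$-bit entries, such that the following holds. For every nontrivial artificial constraint $d$ there is a $t$ such that*
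$$N(c,d)\ge2^{m-1}\qquad\text{whenever } \|c-c_t\|_\infty\le\varepsilon .$$

The allowance $\varepsilon$ means that the bound survives the small random perturbation used in [15] to obtain uniqueness.

The queue consists of two ladders. A ladder of minima and averages can iterate the tent map, a familiar source of exponentially many linear pieces (see, e.g., [13]). A well chosen $d$ can spoil this computation. We therefore let each ladder also serve as a long loop, which amplifies its own part of $d$. A sufficiently large amplified signal from one ladder drives the tent map of the other before $d$ can disturb it.

### 5.1 Construction

Let
$$\zeta=4^{-m-1},\quad K=1+2^{3m+7},\quad M=(K+1)(m+2),\quad \varepsilon=\frac{\zeta}{6M},\quad \nu=\frac{\varepsilon}{7M}.$$
There are two special states, $H$ and $Z$. Ladder $j\in\{1,2\}$ has states $F^j_1,\dots,F^j_m$ and $E^j_0,\dots,E^j_m$. We write $F^j_0=H$. The transitions are as follows, where $1\le i\le m$.

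- In $F^j_i$, action 0 leads to $F^j_{i-1}$ and action 1 leads to $E^j_{i-1}$.
- In $E^j_i$, the single action leads to $F^j_{i-1}$ or $E^j_{i-1}$ with equal probability.
- In $E^j_0$, the action *return* leads to $H$ and the action *exit* leads to $Z$.
- In $H$, action $j\in\{1,2\}$ leads to $Z$ with probability $1/K$. Otherwise it leads to $F^j_m$ or $E^j_m$ with equal probability.
- In $Z$, the single action stays in $Z$ with probability $1-\nu$. Otherwise it leads to a uniformly chosen state among $F^1_m,E^1_m,F^2_m,E^2_m$.

Under every policy, every state is reachable from $Z$. The process reaches $H$ or $Z$ within $m+2$ steps, and it visits $H$ at most $K$ times in expectation before reaching $Z$. Hence the MDP is irreducible, and the expected time to reach $Z$ is always at most $M$.

To obtain batch size 6, place $E^1_0,Z,H,E^2_0$ consecutively. Place ladder 1 to their left and ladder 2 to their right. On each side, list the pairs $(F^j_i,E^j_i)$ outward in the order $i=1,m,2,m-1,\dots$. Every transition then has length at most 6.

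**The six cost vectors.** A *test* is a pair $t=(j,b)$, where $j\in\{1,2\}$ and $b\in\{0,1,*\}$. Throughout, $\ell=3-j$ denotes the other ladder. The test *allows* only action $j$ in $H$, and only exit in $E^\ell_0$. If $b\ne *$, it also allows only action $b$ in $F^j_1,\dots,F^j_m$, and only return in $E^j_0$. In all other states every action is allowed.

The vector $c_t$ assigns cost $10M$ to each action that is not allowed. It assigns cost $-4^{-i}$ to the state $E^\ell_i$, for $1\le i\le m$. All other costs are zero.

### 5.2 Choosing the Test

Fix a nontrivial $d$, and let $\pi_0$ minimize $D$. Replace $d$ by its vector of reduced costs with respect to $\pi_0$. By Eq. 2, this changes $D$ by a constant, so $N(c,d)$ is unchanged. Now $d\ge0$, $d\ne0$, and $d$ vanishes on the actions of $\pi_0$. In particular, it vanishes in every state that has a single action.

**Notation.** Let $d_j=d(E^j_0,\text{exit})$, and let $\mu$ be the largest value of $d$ on all other actions. For a test $t=(j,b)$, let $V_t$ be the minimum expected total $d$-cost from $H$ until $Z$ is reached, over policies that use only allowed actions. Define
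$$S_t\triangleq d_\ell-V_t,\qquad \Delta\triangleq\max_t|S_t| .$$

**Lemma 8** *We have $\mu\le4^{-m-2}\Delta$ and $d_1,d_2\le3\Delta$. In particular, $\Delta>0$.*

**Proof:** For $j=\pi_0(H)$, following $\pi_0$ in ladder $j$ gives $V_{(j,*)}=0$. Hence $\min\{d_1,d_2\}\le\Delta$.

For either $j$, consider using action 1 throughout ladder $j$ and exit in $E^j_0$. Each visit to $H$ is then the last before $Z$ with probability at least $1/2$. Thus $V_{(j,*)}\le d_j+2(m+1)\mu$, and so $d_\ell\le\Delta+d_j+2(m+1)\mu$. Together these bounds give
$$\max\{d_1,d_2\}\le2\Delta+2(m+1)\mu. \tag{4}$$

For some $j$, the value $\mu$ is attained by action $j$ in $H$, by an action in some $F^j_i$, or by return in $E^j_0$. This action is used in a test $(j,b)$ with $b\ne*$. In that test, the process enters ladder $j$ an expected $K-1$ times before reaching $Z$. Each time, it visits any given state of the ladder with probability at least $2^{-m-1}$, by descending along the states $E^j_i$. Hence the action is used at least $K'\triangleq(K-1)2^{-m-1}=4^{m+3}$ times in expectation. Since $d\ge0$,
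$$K'\mu\le V_{(j,b)}\le\Delta+d_\ell\le3\Delta+2(m+1)\mu .$$
As $2(m+1)\le K'/4$, we obtain $\mu\le4\Delta/K'$ and $2(m+1)\mu\le\Delta$. The lemma follows from Eq. 4. ■

Scale $d$ so that $\Delta=2$, and fix a test $t=(j,b)$ with $|S_t|=2$. By Lemma 8, we have $\mu\le\zeta/2$ and $0\le d\le6$. Fix any $c$ with $\|c-c_t\|_\infty\le\varepsilon$.

### 5.3 Length of the Path

**Lemma 9** *Let $0<\lambda\le1$, and let $\pi$ be optimal for the cost $c+\lambda d$. Let $(g,h)$ solve the equations of $\pi$ for this cost, and let $\delta_i=h(E^\ell_i)-h(F^\ell_i)$. Then*
$$|\delta_0-\lambda S_t|\le\zeta,\qquad \Big|\delta_i-\big(\tfrac12|\delta_{i-1}|-4^{-i}\big)\Big|\le2\zeta\quad(1\le i\le m).$$
*Moreover, $\pi(F^\ell_i)=0$ if $\delta_{i-1}>2\zeta$, and $\pi(F^\ell_i)=1$ if $\delta_{i-1}<-2\zeta$.*

**Proof:** The cost $c+\lambda d$ is at least $-1$ everywhere, at most 7 on allowed actions, and within $\varepsilon$ of zero in $Z$. Every policy spends at most a fraction $\nu M$ of the time outside $Z$. Comparing $\pi$ with a policy that uses only allowed actions, we obtain $|g|\le\varepsilon+7\nu M=2\varepsilon$.

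Normalize $h(Z)=0$. All reduced costs of $\pi$ are nonnegative, and every policy reaches $Z$. Therefore $h(x)$ is the minimum expected total of $c+\lambda d-g$ from $x$ until $Z$, and $\pi$ attains this minimum. Replacing $c-g$ by $c_t$ changes every such total by at most $3\varepsilon M=\zeta/2$.

If $\pi(x)$ were not allowed, then $h(x)>9M$. A policy that uses only allowed actions shows that $h(x)<7M$. Hence $\pi$ uses only allowed actions.

Starting from $H$, such a policy incurs no $c_t$-cost before reaching $Z$. Thus $h(H)$ is within $\zeta/2$ of $\lambda V_t$. Likewise, $h(E^\ell_0)$ is within $\zeta/2$ of $\lambda d_\ell$. This proves the bound on $\delta_0$.

In the states $F^\ell_i$ and $E^\ell_i$ with $i\ge1$, the cost $c+\lambda d-g$ differs from $c_t$ by at most $3\varepsilon+\mu\le\zeta$. Consequently,
$$\big|h(F^\ell_i)-\min\{h(F^\ell_{i-1}),h(E^\ell_{i-1})\}\big|\le\zeta,$$
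$$\big|h(E^\ell_i)-\tfrac12\big(h(F^\ell_{i-1})+h(E^\ell_{i-1})\big)+4^{-i}\big|\le\zeta .$$
Subtracting gives the recursion. The last claim holds because the costs of the two actions in $F^\ell_i$ differ by at most $2\zeta$. ■

**Proof of Theorem 7:** Let $\lambda$ be one of the $2^{m-1}$ odd multiples of $2^{-m-1}$ in $(0,1/2)$. Define
$$y_0=\lambda S_t,\qquad y_i=2|y_{i-1}|-1 .$$
By induction, $y_i$ is an odd multiple of $2^{i-m}$ in $(-1,1)$ for every $i<m$. In particular, $y_m=0$.

By Lemma 9 and induction, $|\delta_i-4^{-i}y_i|\le4\zeta$. For $i<m$ we also have $|4^{-i}y_i|\ge2^{-i-m}\ge8\zeta$. Thus $\delta_i$ has the sign of $y_i$, and $|\delta_i|>2\zeta$. By Lemma 9, the actions of any minimizer of $C+\lambda D$ determine the signs of $y_0,\dots,y_{m-1}$.

These signs determine $y_0$, because $y_m=0$ and $|y_{i-1}|=(y_i+1)/2$. Hence they determine $\lambda$. No policy is therefore optimal for two of the chosen values of $\lambda$, and $N(c,d)\ge2^{m-1}$. ■

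**Corollary 10** *For every probability distribution over nontrivial artificial constraints $d$, there is a test $t$ such that $N(c_t,d)\ge2^{m-1}$ with probability at least $1/6$.*

**Proof:** By Theorem 7, the six events cover the probability space. ■

## 6 Discussion

The coupling property does not make ordinary pivoting efficient, since the queues of Theorem 2 satisfy it [15]. Moreover, by Theorem 7, no improved choice of the artificial constraint extends the algorithm of [15] to all queues with bounded batches, as long as that choice ignores the cost.

For fixed rates, Theorem 2 gives only $2^{\Omega(\sqrt n)}$ pivots. We do not know whether $2^{\Omega(n)}$ is possible there. We also make no claim for increasing or convex holding costs. In the discounted cost model, the discount factor must tend to 1, by [14].

In Theorem 7 the batch distributions depend on the state and the action, and we did not try to minimize the batch size. Some restriction on how $d$ is chosen is necessary, since $N(c,c)=1$. It remains open whether Black's theorem [1] has an analogue for MDPs, in which the initial policy is prescribed but $d$ may depend on $c$.
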